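# Exact Rates and a Generic Speed Limit for Nonlinear Updates with Moving-Average Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimizers store a moving average of the gradient and apply a nonlinear map to it. A recent paper on element-wise finite-time optimization states that signed powers used in this way reach equilibrium in finite or fixed time. We show that no nonconstant solution of those momentum flows ever does, and we determine what can be achieved instead.

In continuous time, let $\lambda$ be the damping and $p\in(0,1)$ the smaller power. On smooth Polyak–Łojasiewicz objectives with Lipschitz Hessian, the energy decays with exact exponent $2\lambda(1+p)/(3+p)$, whatever the curvature. The only alternative is a gliding regime with exponent $\lambda(1+p)$. It requires degenerate minimizers and cannot arise from rest at small loss.

In discrete time, we allow every step to be an arbitrary piecewise continuous function of one zero-initialized buffer with momentum parameter $\beta$. For a Baire-generic smooth strongly convex objective and starting point, the distance to the minimizer cannot decay at a geometric rate below $\sqrt\beta$. The heavy-ball method attains this rate locally on sufficiently well-conditioned problems. The same lower bound holds for Adam with $\beta=\beta_1\le\beta_2$, a positive stabilizer and any positive step-size schedule. For several buffers, we give an explicit limit valid for almost every initial state, and show that it is sharp for distinct linear averages.

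## 1 Introduction

Finite-time optimization replaces the linear response of gradient flow by one with infinite slope at zero. Under the Polyak–Łojasiewicz (PL) condition, the resulting flows reach a minimizer exactly (Budhraja et al., 2022; Baranwal et al., 2022). Practical optimizers, however, usually respond to an average of past gradients. Anonymous (n.d.), which we call the EFT paper, combines the two ideas in flows of the form

$$\dot w=-F(m),\qquad \dot m=\nabla\mathcal L(w)-\lambda m,\qquad F(m)=\operatorname{sign}(m)\odot\big(c_1|m|^{p}+c_2|m|^{q}\big).\tag{1}$$

Its Theorems 2 and 3 assert that these flows, named EFToM and PEFToM, retain finite- or fixed-time convergence. Signum (Bernstein et al., 2018) is presented as a limiting case.

A short energy computation contradicts this assertion. That leaves open both the true rate of (1) and whether a better map or schedule would restore the promised speed. This paper studies the following question: *how fast can an optimizer converge if it sees the gradient only through moving averages?*

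Our contributions are as follows.

1. **The exact rate of the element-wise flows.** For PL objectives with Lipschitz Hessian and $0<p<1$, we classify the decay of every solution of (1), allowing non-isolated minimizers. At nondegenerate minimizers the exponent is always $2\lambda(1+p)/(3+p)$, and this includes Signum at $p=0$ (Theorem 1).

2. **A speed limit for arbitrary updates.** For any collection of exponential moving averages, and any Borel update maps, we bound the convergence rate from almost every initial state. For distinct linear averages on a quadratic, a linear update attains the bound (Theorem 2).

3. **The limit survives zero initialization.** Buffers normally start at zero, and the second result says nothing about this null set. Indeed, its conclusion can fail there for a particular objective. We prove that it holds for generic strongly convex instances, both for every piecewise continuous one-buffer method and for Adam (Theorem 3). This is our main lower bound.

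## 2 Related Work

**Finite-time flows and damped Hamiltonian systems:** Finite-time stability in the sense used here is due to Bhat & Bernstein (2000). Recent finite-time inertial systems use state-dependent scaling or nonlinear feedback (Zhou et al., 2026; Shi, 2026). By contrast, it is classical that relay feedback of relative degree two can converge only asymptotically (Anosov, 1959).

System (1) is a conformal Hamiltonian system (McLachlan & Perlmutter, 2001). Its energy identity appears in Maddison et al. (2018), and Chen et al. (2023) use related energies for Lion. Maddison et al. prove linear convergence for convex objectives and suitable kinetic energies. For one-dimensional power functions, they characterize when convergence is linear. Our addition is the exact exponent in every dimension, without convexity. The proof combines their position–momentum cross term with the classical virial argument (Landau & Lifshitz, 1976, §10). The structure of the Hessian near PL minimizers is studied by Rebjock & Boumal (2023).

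**Rates and lower bounds for momentum:** The local rate $\sqrt\beta$ of the heavy-ball method is due to Polyak (1964). Dereich et al. (2025) obtain momentum-type local rates for Adam (Kingma & Ba, 2014). The closest lower bound we know is Lemma 2.9 of Beretti et al. (2026). It concerns rates below $\sqrt\beta$ on isotropic quadratics, for a fixed $C^1$ update map whose derivative at zero is a multiple of the identity. Muehlebach & Jordan (2020) prove continuous-time lower bounds after fixing a time scale.

Our maps may be discontinuous, may have infinite slope, and may change at every iteration, so linearization is unavailable. Theorem 2 instead counts phase-space volume, an idea familiar from data-rate theorems in control (Nair & Evans, 2004). Theorem 3 needs a further argument, because an optimizer may return to earlier query points.

## 3 Problem Formulation and Theoretical Framework

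Throughout, $\mathcal L:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient and attains its minimum $\mathcal L^*$. We write $g=\nabla\mathcal L(w)$ and $U=\mathcal L(w)-\mathcal L^*$.

**Continuous time.** In (1), we take $\lambda,c_1>0$, $c_2\ge0$, $0\le p<1$ and $q>p$. The EFT paper's two exponents are $p_2$ and $2-p_1$. Here $p$ is the smaller one, and equal powers are merged. Equation (1) is then PEFToM. The substitution $m\mapsto m/\lambda$ brings EFToM to the same form, with different $c_1,c_2$.

Solutions are locally absolutely continuous and need not be unique. When $p=0$, $\operatorname{sign}(0)$ may take any value in $[-1,1]$. The energy is

$$H=U+\Psi(m),\qquad \Psi(m)=\sum_{i=1}^d\Big(\frac{c_1|m_i|^{1+p}}{1+p}+\frac{c_2|m_i|^{1+q}}{1+q}\Big).$$

It vanishes exactly when $w$ is a minimizer and $m=0$.

**Assumption 1.** The Hessian of $\mathcal L$ is Lipschitz, and $\|g\|^2\ge2\mu U$ for some $\mu>0$.

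We call $\mathcal L$ *nondegenerate* if its Hessian is nonsingular at every minimizer.

**Discrete time.** We consider the following class.

**Definition 1** (Moving-average method). The method has buffers $z=(z^1,\dots,z^n)$, with $z^i\in\mathbb R^{d_i}$, and iterates

$$z^i_{k+1}=\beta_iz^i_k+\phi_i(\nabla\mathcal L(w_k)),\qquad w_{k+1}=w_k-F_k(z_{k+1}).\tag{2}$$

Here $0<\beta_i<1$, the maps $\phi_i$ and $F_k$ are Borel, and $\|\phi_i(g)\|\le C\|g\|^{\nu_i}$ for some $\nu_i>0$.

Factors $1-\beta_i$, bias corrections and step-size schedules can be absorbed into $F_k$. Two cases are of particular interest.

- A *one-buffer method* has $z=m\in\mathbb R^d$ and $\phi(g)=g$. Examples are heavy ball, Signum, Muon without its Nesterov option, and the updates (7) and (12) of the EFT paper.
- *Adam* has $z=(m,v)$, $\phi_1(g)=g$, $\phi_2(g)=g\odot g$, and $F_k(m,v)=a_km/(\sqrt{|v|}+b_k)$ element-wise. Any positive schedule and positive stabilizer give $a_k,b_k>0$.

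**Definition 2** (Piecewise continuity). A map is piecewise continuous if its domain is a countable union of closed sets such that its restriction to each is continuous and their interiors cover almost every point.

This includes continuous maps, the sign map, rounding, and the polar factor of a matrix. We measure convergence to a point $w^*$ by the root rate

$$R=\limsup_{k\to\infty}\|w_k-w^*\|^{1/k}.$$

Finite termination and superlinear convergence both give $R=0$.

## 4 Main Results

### 4.1 Exact Rate of the Element-wise Momentum Flows

Set

$$\rho=\frac{2\lambda(1+p)}{3+p}.$$

**Theorem 1** (Exact decay). *Consider any solution of (1) with $H(0)>0$.*

*(i) For all $t\ge0$, $H(t)\ge H(0)e^{-\lambda(1+q)t}$. In particular, equilibrium is never reached.*

*For the remaining statements, let Assumption 1 hold, and suppose that $p>0$ or that $\mathcal L$ is nondegenerate.*

*(ii) For some $C_\infty\in(0,\infty)$, one of the following holds as $t\to\infty$:*

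$$\text{(a)}\quad H(t)\sim C_\infty e^{-\rho t}\quad\text{and}\quad\int_t^\infty U\,ds\sim\frac{C_\infty}{2\lambda}e^{-\rho t};$$

$$\text{(b)}\quad H(t)\sim C_\infty e^{-\lambda(1+p)t}\quad\text{and}\quad\int_0^\infty\frac UH\,ds<\infty.$$

*(iii) If $\mathcal L$ is nondegenerate, (a) always holds. Moreover, there are constants $\varepsilon_0,\gamma,C_0>0$, independent of the solution, with the following property. If $H(0)\le\varepsilon_0$, and either $m(0)=0$ or $\mathcal L$ is nondegenerate, then (a) holds and*

$$\Big|\log\frac{H(t)}{H(0)}+\rho t\Big|\le C_0H(0)^\gamma\qquad\text{for all }t\ge0.$$

*Proof.* See Appendix A. □

**Remark 1** (The finite-time claims). Part (i) contradicts Theorems 2 and 3 of the EFT paper for every choice of damping. The bounded-gradient condition in that paper holds along each trajectory, since $\|g\|^2\le2LH(0)$.

The error is in its Proposition 1. A positive term $K_1S_1^{\theta_1}/\lambda$ with $\theta_1<1$ is absorbed into $-c_1S_1$, although it is the larger term for small $S_1$. Our argument does not affect the finite-time convergence of its momentum-free flow.

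**Remark 2** (What sets the rate). In case (a), the loss itself has exponent $\rho$: it is $O(e^{-\rho t})$ and is not $o(e^{-\rho t})$. This exponent does not depend on the Hessian, the dimension, $c_1$, $c_2$ or $q$. Underdamped linear momentum has loss exponent $\lambda>\rho$, while the Signum flow has exponent $2\lambda/3$.

Case (b) describes gliding along minimizers. For example, take $\mathcal L=w_1^2/2$ on $\mathbb R^2$, with $w_1(0)=m_1(0)=0$ and $m_2(0)\ne0$.

### 4.2 A Speed Limit for Arbitrary Updates

Let $r_*\in(0,1)$ be the unique solution of

$$r^d\prod_{i=1}^n\max\{\beta_i,r^{\nu_i}\}^{d_i}=\prod_{i=1}^n\beta_i^{d_i}.\tag{3}$$

The solution is unique because the left side increases strictly from $0$ to $1$ on $[0,1]$.

**Theorem 2** (Almost every initial state). *Let $w^*$ be a critical point of $\mathcal L$.*

*(i) Every moving-average method satisfies $R\ge r_*$ for Lebesgue-almost every $(w_0,z_0)$.*

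*(ii) If every $\phi_i$ is the identity and the $\beta_i$ are distinct, then*

$$r_*=\min_{\emptyset\ne I\subseteq\{1,\dots,n\}}\Big(\prod_{i\in I}\beta_i\Big)^{1/(|I|+1)}.$$

*On any given strongly convex quadratic, some constant linear update achieves $R\le r_*$ from every initial state.*

*Proof.* See Appendix B. □

For one buffer, $r_*=\sqrt\beta$. For Adam,

$$r_*=\min\big\{\beta_1^{1/2},\ \beta_2^{1/3},\ (\beta_1\beta_2)^{1/4}\big\},$$

which equals $\sqrt{\beta_1}$ when $\beta_1\le\beta_2$.

### 4.3 Zero-Initialized Buffers

Theorem 2 does not extend to $z_0=0$ for every objective. On a quadratic with Hessian $A$, the one-buffer method with $F_0(m)=A^{-1}m$ and $F_k=0$ for $k\ge1$ terminates in one step from every $w_0$. We show that such behavior is exceptional in the space of problems.

Fix a smooth $\mathcal L_0$ with $\mu I\preceq\nabla^2\mathcal L_0\preceq LI$. Let $C_b^\infty$ be the Fréchet space of smooth functions whose derivatives of every order, including order zero, are bounded. The space of *instances* is

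$$X=\big\{(\mathcal L_0+h,\,w_0):\ h\in C_b^\infty,\ \sup_w\|\nabla^2h(w)\|<\mu/2,\ w_0\in\mathbb R^d\big\}.$$

It is an open subset of a complete metric space. Each objective has a unique minimizer $w^*$, which depends continuously on the instance. A property is *generic* if it fails only on a countable union of nowhere dense sets. By Baire's theorem, a generic property holds on a dense set.

**Theorem 3** (Generic instances from zero initialization). *Set $z_0=0$, and fix either*

*(i) a one-buffer method with piecewise continuous maps $F_k$; or*

*(ii) Adam with arbitrary sequences $a_k,b_k>0$.*

*Then $R\ge r_*$ for a generic instance in $X$. Thus $R\ge\sqrt\beta$ in case (i), and $R\ge\sqrt{\beta_1}$ in case (ii) when $\beta_1\le\beta_2$.*

*Proof.* See Appendix C. □

The maps $F_k$ may be designed with full knowledge of $\mathcal L_0$. Even for $\mathcal L_0=\|w\|^2/2$, there are slow instances with condition number arbitrarily close to one. On these instances, gradient descent with unit step has $R$ arbitrarily close to zero.

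**Remark 3** (Sharpness). Take $F_k(m)=\eta m$. At a Hessian eigenvalue $\sigma$, the linearized iteration has characteristic polynomial

$$\zeta^2-(1+\beta-\eta\sigma)\zeta+\beta.$$

Both roots have modulus $\sqrt\beta$ when $(1-\sqrt\beta)^2<\eta\sigma<(1+\sqrt\beta)^2$. If this holds for all eigenvalues at $w^*$, heavy ball has $R\le\sqrt\beta$ from starts near $w^*$ (Polyak, 1964). Hence the bound in Theorem 3(i) is optimal.

**Remark 4** (Direct access to the gradient). The restriction to buffers is essential. Nesterov's update $w_{k+1}=w_k-\eta(g_k+\beta m_{k+1})$ also uses the current gradient. With $\eta=1$, it solves $\|w\|^2/2$ in two steps from every initial state, so the conclusion of Theorem 2 fails for it.

## 5 Discussion

*Scope of the lower bounds:* Theorems 2 and 3 concern deterministic, asymptotic rates, measured by a limit superior. Genericity in Theorem 3 is topological. We do not prove the zero-initialized statement for arbitrary methods with several buffers. Methods that also read the current gradient or the loss fall outside Definition 1.

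*Scope of the exact rate:* Theorem 1 describes the flow, and a fixed-step discretization need not inherit its curvature-independent exponent. Parts (ii) and (iii) do not cover $p=0$ with degenerate minimizers.

## 6 Conclusion

Placing an exponential moving average before a finite-time nonlinearity removes finite-time convergence. For the element-wise flows at nondegenerate PL minimizers, with Lipschitz Hessian, the exponent is exactly $2\lambda(1+p)/(3+p)$. In discrete time, no piecewise continuous map of one zero-initialized buffer improves on $\sqrt\beta$ for generic strongly convex problems. Going past this limit requires changing what the optimizer stores or reads.

## A Proof of Theorem 1

Put $a=1+p$. Differential identities hold almost everywhere, and constants do not depend on the solution.

### A.1 Energy Identity and Convergence

Let $D=m^\top F(m)$. Then $a\Psi\le D\le(1+q)\Psi$, and

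$$\dot H=-g^\top F+F^\top(g-\lambda m)=-\lambda D.\tag{4}$$

This also holds for $p=0$, because $\dot m_i=0$ almost everywhere on $\{m_i=0\}$. Hence $\dot H\ge-\lambda(1+q)H$, which proves (i).

Since $H$ is nonincreasing and $\|g\|^2\le2LU$, the quantities $m,g,\dot w,\dot m$ are bounded. Solutions therefore exist for all time. Also, $D$ and $\dot m=g-\lambda m$ are uniformly continuous in time.

By (4), $D$ is integrable, so $D\to0$ and $m\to0$. Barbalat's lemma gives $\dot m\to0$, and hence $g\to0$. The PL condition now yields $H\to0$. After shifting time, we may assume $H(0)\le\varepsilon_0$ for a small constant $\varepsilon_0\le1$.

### A.2 The Hessian Near the Minimizers

Write $A(w)=\nabla^2\mathcal L(w)$. We use the following form of Theorem 2 of Karimi et al. (2016): the PL condition implies

$$U\ge\tfrac\mu2\operatorname{dist}(w,\arg\min\mathcal L)^2.$$

At a minimizer, expanding the PL inequality along an eigenvector shows that the eigenvalue lies in $\{0\}\cup[\mu,L]$. Thus, for small $\varepsilon_0$, the spectrum of $A(w)$ on $\{U\le\varepsilon_0\}$ lies in $[-\mu/4,\mu/4]\cup[3\mu/4,L]$.

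Let $P(w)$ be the spectral projector for the first interval. Let $B(w)$ be the inverse of $A(w)$ on the complementary subspace, extended by zero. Both are fixed Lipschitz functions of the symmetric matrix $A(w)$, so they are bounded and Lipschitz in $w$. They satisfy $BA=I-P$. If $\mathcal L$ is nondegenerate, then $P=0$.

Let $\bar w$ be a nearest minimizer and put $e=w-\bar w$. Then $\|e\|=O(U^{1/2})$, and

$$g=A(\bar w)e+O(\|e\|^2),\qquad 2U=e^\top A(\bar w)e+O(\|e\|^3).$$

Since $P(\bar w)A(\bar w)=0$, it follows that

$$Pg=O(U),\qquad g^\top Bg=2U+O(U^{3/2}).\tag{5}$$

### A.3 Three Differential Relations

Define

$$u=\frac UH,\qquad y=\frac{m^\top Bg}{H},\qquad\theta=\frac{\|Pm\|}{H^{1/a}},\qquad\gamma=\min\Big\{\frac{1-p}{2a},\frac{q-p}a,\frac pa\Big\}.$$

Omit the last entry of the minimum if $p=0$, in which case $P=0$ by hypothesis. Thus $0<\gamma\le1/2$. We have

$$\|m\|=O(H^{1/a}),\quad\|F\|=O(H^{p/a}),\quad\|g\|=O(H^{1/2}),\quad D=a\Psi+O(H^{1+\gamma}).$$

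In particular, $\theta=O(1)$ and $y=O(H^\gamma)$.

First, (4) gives

$$(\log H)^{\boldsymbol\cdot}=-\lambda a(1-u)+O(H^\gamma).\tag{6}$$

Next, use $\dot g=-AF$, $\|\dot B\|=O(\|F\|)$ and (5) to obtain

$$(m^\top Bg)^{\boldsymbol\cdot}=2U-D+(Pm)^\top F-\lambda m^\top Bg+O(H^{3/2}).$$

Dividing by $H$ and using (6),

$$\dot y=(2+a)u-a+E+O(H^\gamma),\qquad E=\frac{(Pm)^\top F}{H}.\tag{7}$$

The term $E$ satisfies two bounds:

$$|E|\le C_1(1-u),\qquad|E|\le C_2\theta.$$

The first follows from $\|m\|\|F\|=O(\Psi)$, and the second from $\|F\|=O(H^{p/a})$.

Finally, (5) and $\|\dot P\|=O(\|F\|)$ give $(Pm)^{\boldsymbol\cdot}=-\lambda Pm+O(H)$. For $p>0$, combining this with (6) yields

$$\dot\theta=-\lambda u\theta+O(H^\gamma).\tag{8}$$

For $p=0$, relation (8) is trivial because $\theta=0$.

### A.4 The Error Terms Are Integrable

Decrease $\varepsilon_0$ so that $|y|\le1/2$ and the remainder in (7) is at most one in absolute value. The first bound on $E$ gives

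$$\dot y\ge1-(2+a+C_1)(1-u).$$

Hence $\int_0^t(1-u)\,ds\ge(t-1)/(2+a+C_1)$. Since $(\log H)^{\boldsymbol\cdot}\le-\lambda a(1-u)$, we obtain $H(t)\le CH(0)e^{-ct}$ for some $c>0$. Therefore

$$\int_0^\infty H^\gamma\,dt\le CH(0)^\gamma.$$

By (8) and $\theta\ge0$, the function $\theta$ has a limit $\theta_\infty$, and

$$\sup_t\theta+\int_0^\infty u\theta\,dt\le C\big(\theta(0)+H(0)^\gamma\big).\tag{9}$$

### A.5 The Two Regimes

If $\theta_\infty>0$, then (9) gives $\int_0^\infty u\,dt<\infty$. Integrating (6) proves case (b).

Now suppose $\theta_\infty=0$. Multiply (7) by $\theta$. Since $\dot\theta$ is bounded and $y=O(H^\gamma)$,

$$\theta(a-C_2\theta)\le(2+a)u\theta-(\theta y)^{\boldsymbol\cdot}+CH^\gamma.\tag{10}$$

Eventually $C_2\theta\le a/2$, so (9) and (10) imply $\int_0^\infty\theta\,dt<\infty$. Eliminating $u$ between (6) and (7) gives

$$(\log H+\rho t)^{\boldsymbol\cdot}=\frac{\lambda a}{2+a}\,\dot y+O(\theta+H^\gamma).\tag{11}$$

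The error is integrable and $y\to0$. Thus $H(t)\sim C_\infty e^{-\rho t}$ with $0<C_\infty<\infty$.

By (4), $\int_t^\infty\Psi\,ds\sim H(t)/(\lambda a)$. Consequently,

$$\int_t^\infty U\,ds\sim\Big(\frac1\rho-\frac1{\lambda a}\Big)H(t)=\frac{H(t)}{2\lambda}.$$

This proves case (a) and completes (ii).

If $\mathcal L$ is nondegenerate, then $\theta=0$, so (a) always holds. Under either hypothesis of the uniform estimate in (iii), $\theta(0)=0$. For small $\varepsilon_0$, (9) then gives $C_2\theta\le a/2$ at all times. Integrating (10) yields $\int_0^\infty\theta\,dt\le CH(0)^\gamma$. Hence $\theta_\infty=0$, and integrating (11) proves the estimate. □

## B Proof of Theorem 2

**Part (i).** One iteration of (2) is the composition of three maps:

1. the linear scaling $z^i\mapsto\beta_iz^i$;
2. a translation of $z$ depending only on $w$;
3. a translation of $w$ depending only on $z$.

The last two are Borel bijections that preserve Lebesgue measure, by Fubini's theorem. Each iteration is therefore a Borel bijection that multiplies measure by

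$$\Delta=\prod_i\beta_i^{d_i}.$$

Fix $0<r<r_*$ and $C>0$. Let $S$ be the Borel set of initial states with $\|z_0\|\le C$ and $\|w_k-w^*\|\le Cr^k$ for all $k$. Along these orbits, $\|\nabla\mathcal L(w_k)\|\le LCr^k$. Unrolling the buffer recursion gives

$$\|z_k^i\|\le C'(k+1)\max\{\beta_i,r^{\nu_i}\}^k.$$

The image of $S$ after $k$ steps thus lies in a product of balls, and

$$\Delta^k\operatorname{vol}(S)\le C''(k+1)^{\sum_id_i}\Big(r^d\prod_i\max\{\beta_i,r^{\nu_i}\}^{d_i}\Big)^k.$$

By (3), the expression in parentheses is smaller than $\Delta$. Letting $k\to\infty$ gives $\operatorname{vol}(S)=0$. A countable union over rational $r$ and integer $C$ proves (i).

**Part (ii).** Equation (3) becomes

$$\max_I\frac{r^{|I|+1}}{\prod_{i\in I}\beta_i}=1,$$

where $I$ ranges over all subsets. This gives the stated formula.

Choose a minimizing set $I$, and let $A$ be the Hessian of the quadratic. Use $F(z)=A^{-1}\sum_{i\in I}\eta_iz^i$. In the variables $w-w^*$ and $A^{-1}z^i$ for $i\in I$, every coordinate follows a linear recursion with characteristic polynomial

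$$(\zeta-1)\prod_{i\in I}(\zeta-\beta_i)+\zeta\sum_{i\in I}\eta_i\prod_{j\in I\setminus\{i\}}(\zeta-\beta_j).$$

Since the $\beta_i$ are distinct, the sum ranges over all polynomials of degree below $|I|$. We can therefore obtain any monic polynomial of degree $|I|+1$ with constant term $(-1)^{|I|+1}\prod_{i\in I}\beta_i$. Choosing $(\zeta-r_*)^{|I|+1}$ proves (ii). □

## C Proof of Theorem 3

Fix $0<r<r_*$ and $C>0$, and let

$$S=\{\xi\in X:\ \|w_k-w^*\|\le Cr^k\text{ for all }k\}.$$

It suffices to show that $S$ is nowhere dense. Suppose instead that it is dense in a nonempty open set $V$. We will shrink $V$ finitely many times, always to a nonempty open subset, so $S$ remains dense in it.

The plan is to modify one objective away from its minimizer. These modifications will produce an open set of optimizer states whose future is governed by the unmodified objective. That will contradict Theorem 2.

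### C.1 Preparation

A *bump at $y$ with slope $s$* is the perturbation

$$\psi(w)\,s^\top(w-y),$$

where $\psi$ is a fixed smooth function supported in a small closed ball around $y$ and equal to one near $y$. It adds $s$ to the gradient near $y$ and changes nothing outside the ball. It tends to zero in $C_b^\infty$ as $s\to0$.

By varying $w_0$ and shrinking $V$, arrange that $\|w_0-w^*\|>3\delta$ on $V$ for some $\delta>0$.

For Adam, arrange also that $\|w_1-w^*\|>3\delta$, decreasing $\delta$ if necessary. This is possible because $w_1$ depends continuously on the instance. If $w_1=w^*$, a bump at $w^*$ whose support avoids $w_0$ moves the minimizer without moving $w_1$.

Choose $N\ge2$ such that $Cr^k\le\delta$ for all $k\ge N$. We shrink $V$ to obtain two further properties.

**Continuity.** *The quantities $w_0,\dots,w_N$ and $z_1,\dots,z_{N+1}$ are continuous on $V$.* This is automatic for Adam. In case (i), suppose that $w_k$ and $z_{k+1}$ are continuous on $V$. The preimages under $z_{k+1}$ of the closed pieces of $F_k$ cover $V$. By Baire's theorem, one has nonempty interior. On that interior, $w_{k+1}$ and $z_{k+2}$ are continuous. Induction proves the property.

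**A fixed pattern of returns.** *For each $i<j\le N$, either $w_i=w_j$ throughout $V$, written $w_i\equiv w_j$, or $w_i\ne w_j$ throughout $V$.* If the first alternative fails, restrict to the nonempty open set where the points differ.

### C.2 Producing an Open Set of States

**Lemma 1.** *There are an index $\ell\le N$, an objective $\mathcal L$ from an instance in $V$ with minimizer $w^*$, a compact set $Q$ with $\operatorname{dist}(Q,w^*)>\delta$, and a nonempty open set $\Omega$ with the following property. Every $\omega\in\Omega$ equals $(w_\ell,z_{\ell+1})$ for some instance $\xi_\omega\in V$ such that*

- *its objective agrees with $\mathcal L$ outside $Q$;*
- *its iterates $w_{\ell+1},\dots,w_N$ lie outside $Q$.*

*Proof in case (i).* Let $\ell\le N$ be the largest index with $w_\ell\equiv w_0$. We first show that, after shrinking $V$,

$$w_j-w_0\text{ is constant on }V\qquad(0\le j\le\ell).\tag{12}$$

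We use descending induction, starting from $j=\ell$. Suppose that $w_j-w_0$ is constant and $j\ge1$.

Call an index *new* if its iterate differs from all earlier ones, so that index zero is new. Let $i\le j-1$ be the largest new index. Fix an instance $\xi\in V$. Add a bump at $w_i$ with small slope $s$, whose support avoids the other distinct points among $w_0,\dots,w_{j-1}$. The perturbed instance stays in $V$, and none of $w_0,\dots,w_j$ moves:

- The points $w_0,\dots,w_i$ are determined before the modified gradient is queried.
- Each of $w_{i+1},\dots,w_{j-1}$ coincides throughout $V$ with one of those points.
- The point $w_j$ is fixed because $w_j-w_0$ is constant.

The buffer $m_j$, however, changes by $cs$, where

$$c=\sum_{t<j:\,w_t\equiv w_i}\beta^{j-1-t}>0.$$

Since $F_{j-1}(m_j)=w_{j-1}-w_j$ is unchanged for all small $s$, the map $F_{j-1}$ is constant near $m_j(\xi)$. By continuity of $m_j$, the step $w_j-w_{j-1}$ is constant near $\xi$. Shrinking $V$ completes the induction and proves (12).

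Write $w_j=w_0+e_j$ for $j\le\ell$, with constant vectors $e_j$. Fix $(\mathcal L,\bar w)\in V$. Choose a closed ball $Q$ around $\bar w$, of radius at most $\delta$, containing none of the iterates up to time $N$ except those equal to $\bar w$.

For $(x,s)$ near $(\bar w,0)$, start from $x$ and add a bump at $\bar w$ with slope $s$, supported in $Q$. By continuity, this instance lies in $V$, and its iterates up to time $N$ avoid $Q$ unless they coincide with $w_0$. In particular, $w_{\ell+1},\dots,w_N$ avoid $Q$. Moreover,

$$w_\ell=x,\qquad m_{\ell+1}=\sum_{t=0}^\ell\beta^{\ell-t}\nabla\mathcal L(x+e_t)+\Big(\sum_{t\le\ell:\,e_t=0}\beta^{\ell-t}\Big)s.$$

The coefficient of $s$ is positive, so these states fill an open set $\Omega$. □

*Proof in case (ii).* We first show that $w_0,\dots,w_N$ are distinct. Otherwise, let $j$ be the first index with $w_j\equiv w_i$ for some $i<j$. A small bump at $w_{j-1}$, supported away from earlier iterates, leaves $w_0,\dots,w_{j-1}$ unchanged. It therefore leaves $w_j$ unchanged too.

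Looking at one coordinate of the step, we conclude that

$$x\longmapsto\frac{\beta_1m+x}{\sqrt{\beta_2v+x^2}+b}$$

is constant on an interval. Here $b>0$, and $m,v$ are entries of the previous buffers. By analyticity, the function is constant on a half-line $\pm x>0$, where its value must be $\pm1$. Thus

$$\pm\beta_1m+|x|=\sqrt{\beta_2v+x^2}+b$$

on that half-line. Letting $|x|\to\infty$ gives $\pm\beta_1m=b$, and then $v=0$. With zero initialization, $v=0$ forces $m=0$. This contradicts $b>0$.

Now fix an instance in $V$ with objective $\mathcal L$, and write $g_0,g_1$ for its first two gradients. By a small bump at $w_1$, we may assume that $\beta_1g_1-\beta_2g_0$ has no zero entry. Let $Q$ be the union of disjoint closed balls around $w_0$ and $w_1$, of radius at most $\delta$, that avoid $w_2,\dots,w_N$.

For $(x,\xi_0,\xi_1)$ near $(w_1,g_0,g_1)$, use the starting point

$$x_0=x+F_0(\xi_0,\xi_0\odot\xi_0).$$

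Add bumps in the two balls with slopes $\xi_0-\nabla\mathcal L(x_0)$ and $\xi_1-\nabla\mathcal L(x)$. By continuity, this instance lies in $V$ and its iterates $w_2,\dots,w_N$ avoid $Q$. Its first two gradients are $\xi_0$ and $\xi_1$, so

$$(w_1,m_2,v_2)=\big(x,\ \beta_1\xi_0+\xi_1,\ \beta_2\,\xi_0\odot\xi_0+\xi_1\odot\xi_1\big).$$

At the base point, the Jacobian determinant is, up to sign, the product of the entries of $2(\beta_1g_1-\beta_2g_0)$. It is nonzero. The inverse function theorem supplies $\Omega$, with $\ell=1$. □

### C.3 The Contradiction

Take $\ell,\mathcal L,Q,\Omega$ from Lemma 1. Every instance $\xi_\omega$ has the same minimizer $w^*$, because its objective is strongly convex and agrees with $\mathcal L$ near $w^*$.

Continue the iteration from each $\omega\in\Omega$ using the fixed objective $\mathcal L$, and call the result the *reference orbit*. As in Appendix B, each map

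$$(w_k,z_{k+1})\longmapsto(w_{k+1},z_{k+2})$$

is a bijection that multiplies measure by $\Delta>0$. Each $F_k$ is continuous at every point of an open set of full measure. Hence, for almost every $\omega\in\Omega$, the map $F_k$ is continuous at the reference value of $z_{k+1}$ for every $k\ge\ell$.

Fix such an $\omega$. We prove by induction on $k\ge\ell$ that:

1. the state $(w_k,z_{k+1})$ of $\xi_\omega$ equals the reference state;
2. this state, as a function on $X$, is continuous at $\xi_\omega$.

Both statements hold at $k=\ell$. Suppose they hold at $k$. Then $w_{k+1}$ equals its reference value and is continuous at $\xi_\omega$. Since $S$ is dense in $V$, continuity gives

$$\|w_{k+1}-w^*\|\le Cr^{k+1}.\tag{13}$$

The point $w_{k+1}$ lies outside $Q$. If $k+1\le N$, this is part of Lemma 1. If $k+1>N$, it follows from (13), the choice of $N$, and $\operatorname{dist}(Q,w^*)>\delta$. The two objectives therefore have the same gradient at $w_{k+1}$. So $z_{k+2}$ equals its reference value and is continuous at $\xi_\omega$, which completes the induction.

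By (13), almost every reference orbit from $\Omega$ has $R\le r<r_*$. The corresponding states $(w_{\ell+1},z_{\ell+1})$ have positive measure, since they are obtained from $\Omega$ by a measure-preserving shear. This contradicts Theorem 2(i), applied to $\mathcal L$ and the update maps from time $\ell+1$ onward.

Thus $S$ is nowhere dense. Every instance with $R<r_*$ belongs to such a set for some rational $r<r_*$ and integer $C$, which proves Theorem 3. □
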